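# Neural Active Learning Reduces to Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming active learning on Gaussian inputs when the label depends on $r$ linear features through an arbitrary link, as it does for any neural network whose first layer has rank $r$. We show that, after a slight reduction in dimension, the entire run of any selective sampler can be emulated efficiently by requesting random examples from boxes in $O(r)$ learned directions. If the sampler tolerates a small amount of label corruption, the boxes can be coarse and the emulation becomes a passive learner. Hence, for every fixed link and accuracy, noise-tolerant polynomial-time learners need the same power of the dimension in labels whether they are active or passive. These results use no hardness assumption. For Lipschitz and polyhedral links, the factor that selective sampling can save is at most $2^{O(r\log r)}$, up to the change in dimension. Under the noisy XOR conjecture, a factor $2^{\Omega(r)}$ is attained.

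## 1 Introduction

Training a neural network takes many labels, and labels usually cost far more than inputs. Active learning tries to lower this cost by letting the learner choose which inputs are labeled. In the *streaming* setting, also called selective sampling, inputs arrive one at a time and each must be queried or skipped on the spot.

The label cost of learning grows with the required accuracy and with the input dimension. Theory has mostly addressed the first dependence. Awasthi, Dann, Gentile, Sekhari and Wang [1] asked whether non-parametric active learning can be both provable and computationally efficient. They gave a neural sampler whose error decays faster than the passive rate under low noise. Their networks stay in the Neural Tangent Kernel regime, where no features are learned, and the dimension enters through complexity terms that the query rule does not reduce.

For networks that do learn features, the dependence on the dimension is a computational matter. A small network on $d$ Gaussian inputs is determined by about $d$ examples. Yet polynomial-time passive learners are believed to need $d^{k/2}$, where $k$ depends on the network and can be arbitrarily large [8, 9]. A sampler may inspect polynomially many unlabeled points and filter them by any efficient rule, using whatever features it has found so far. This leads to the following question: *What can an efficient query rule do for a neural learner, and can it reduce the cost of the dimension?*

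We answer this question for all query rules at once, through a black-box reduction. The only thing a query rule can usefully do is *localize*, that is, restrict a few learned linear functions of the input to intervals (Theorem 1). For a sampler that tolerates a little label corruption, coarse intervals suffice, and a passive learner can localize by discarding examples (Theorem 2). Such a sampler can improve the dependence on the accuracy, but not the exponent of the dimension. Under existing conjectures on passive learning, this conclusion fails with logarithmically many features, and it also fails without noise tolerance (Theorem 3).

The reduction hides a $d$-dimensional problem in a random subspace of a slightly larger space and answers the sampler's queries by rejection sampling. This works until the sampler concentrates its queries in a way the reduction cannot follow. When that happens, the query set itself reveals a missing feature to high accuracy, and we add it to the directions in which we localize. A determinant argument shows that this occurs only $O(r)$ times.

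## 2 Preliminaries and Notation

We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$ and $P_V$ for the orthogonal projection onto $V$. The letter $C$ denotes absolute constants.

A *target* is a measurable $h:\mathbb R^n\to[0,1]$. An example is a pair $(x,y)$ with $x\sim\gamma_n$, $y\in\{\pm1\}$ and $\mathbb P(y=1\mid x)=h(x)$. The target *has $r$ features* if $h(x)=g(Wx)$, where $W\in\mathbb R^{r\times n}$ has orthonormal rows and the *link* $g$ is any measurable function. Two targets are *within $\eta$* if $\mathbb E|h-h'|\le\eta$. The excess risk of a classifier is its error minus the Bayes error.

**Samplers.** A selective sampler runs for $T$ rounds in dimension $D$. At the start of round $t$, its coins and past observations determine a classifier $a_t$ and a query set $A_t\subseteq\mathbb R^D$. It receives $x_t$, predicts $a_t(x_t)$, and sees $y_t$ only if $x_t\in A_t$. It makes at most $N\ge1$ queries. Its *transcript* consists of its coins and observations. Its expected regret $\mathbb E R_T$ is the sum of the expected excess risks of $a_1,\dots,a_T$.

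We use the sampler only by rerunning a round from a saved state, which evaluates $a_t$ and $\mathbf 1_{A_t}$ at points of our choice. Learners may use real arithmetic, Gaussian draws and eigendecompositions. They read each input coordinate to $B$ binary places, where $B$ is at most their running time. A *passive* learner receives i.i.d. labeled examples and outputs a possibly randomized classifier.

**Boxes.** A *frame* $V$ is a list of orthonormal vectors $v_1,\dots,v_j\in\mathbb R^d$. We also write $V$ for their span. Cut $\mathbb R$ into $q\ge2$ intervals of equal Gaussian mass. A *box* is obtained by confining each $\langle v_i,z\rangle$ to one of these intervals, so it has mass $q^{-j}$.

A *box request* returns an example conditioned on a given box. A selective sampler serves it with one label, and a passive learner with $q^j$ examples on average.

Let $h_V(z)=\mathbb E\,h(z')$, where $z'$ is obtained from $z$ by redrawing $P_Vz$ from the Gaussian measure conditioned on the same box. Define
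$$\Delta_q(g)=\sup\ \mathbb E|h_V-h|,$$
where the supremum is over all dimensions, all targets $h=g(U\,\cdot)$ and all frames $V$. Lemma 8 shows that $\Delta_q(g)\to0$ as $q\to\infty$ for every link.

We say that $g$ has *size $S$* if it is $S$-Lipschitz, or if it is constant on the cells cut out by $S$ hyperplanes. The second case includes the sign of any ReLU network. A link of size $S$ satisfies
$$\Delta_q(g)\le CS\sqrt r\,q^{-1/3}.\tag{1}$$

### 2.1 Related work

Joint bounds on regret and labels are known for linear models [11], wide networks [1] and classes with an online regression oracle [24]. Zhu and Nowak [26] obtain non-parametric rates with deep networks. Localization around a learned direction underlies margin-based active learning of halfspaces [3, 4]. These works analyze particular query rules.

If running time is ignored, our question has a classical answer. When the input distribution is known, one can try all $2^N$ sequences of answers and select among the resulting classifiers, up to error $\delta$, with $O(N/\delta^2)$ passive examples (cf. [6, 21]). That argument takes exponential time, so it says nothing about the gaps in [8, 9].

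The closest lower bounds are those of Diakonikolas, Kane and Ma [13, 14]. They show that a subexponential pool saves few labels for biased Gaussian halfspaces and ReLUs. Their bounds cover pool-based learners, which ours do not, but they are information-theoretic and concern a single neuron. Sharma [25] studies when much larger pools can replace membership queries. Membership queries do give computational advantages for agnostic learning under a fixed distribution [17], including for Gaussian multi-index models [12]. We know of no published efficient reduction that emulates arbitrary selective samplers in this setting.

Our main analytic tool is the Föllmer drift [18], used in the manner of Lehec [22] and Eldan and Lee [15]. That a random subspace samples a large set faithfully is the theme of Klartag and Regev [19]. Finding relevant directions from gradients of a smoothed function appears in [12], and growing a subspace one direction at a time appears in [7]. Theorem 3(a) combines the use of random constraint satisfaction for sample lower bounds [5, 10] with adaptive sampling of tensor fibers [20].

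## 3 Basic Algorithm

We are given a sampler in dimension $D$, and box requests for an unknown target $h(z)=g(Uz)$ in dimension $d<D$. Throughout, $\delta\in(0,1/2)$ and
$$\ell=\log(qDT/\delta).$$
Let $O\in\mathbb R^{D\times d}$ be a uniformly random matrix with orthonormal columns. A *lift* of $z\in\mathbb R^d$ is a point $Oz+(I-OO^\top)\xi$ with a fresh $\xi\sim\gamma_D$.

Algorithm 1 tries to run the sampler on the target $x\mapsto h_V(O^\top x)$. It generates the skipped points itself. When the sampler would query a point, the algorithm keeps that point's coordinates along $V$ and rebuilds the rest from a labeled example. It raises an alarm if this would take too many rejections.

> **Algorithm 1: One trial with frame $V$.**
>
> **Initialization:** Draw $O$ and set $M=\lceil80T\ell\rceil$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw $x\sim\gamma_D$. If $x\notin A_t$, give $x$ to the sampler and go to the next round.
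> 2. Set $z=O^\top x$ and $s=P_Vz$. Draw $M$ points from $\gamma_D$ conditioned on $P_VO^\top x=s$, and let $K_0$ count those in $A_t$. Draw $M-1$ lifts of $z$, and let $K$ be one plus the number in $A_t$. Set $\Lambda=34(K_0+M/T)$.
> 3. If $K>\Lambda$, raise an **alarm**: stop and return the direction described below.
> 4. Otherwise repeat the following until acceptance. Request $(z',y)$ from the box containing $z$. Draw $M$ lifts of $s+P_{V^\perp}z'$, and let $K'$ count those in $A_t$. Accept with probability $(K'/\Lambda)\mathbf 1\{K'\le\Lambda\}$.
> 5. Give the sampler one of these $K'$ points, chosen uniformly, with label $y$.

To define the direction, write $A=A_t$, $H=(OV)^\perp\subseteq\mathbb R^D$ and $p_0=\mathbb P(x\in A\mid P_VO^\top x=s)$. For $x'\in H$ and $\theta\in[0,1)$, put
$$f(x')=\frac{\mathbf 1_A(Os+x')+1/T}{p_0+1/T},\qquad f_\theta(x')=\mathbb E f\bigl(x'+\sqrt{1-\theta}\,\xi\bigr),\tag{2}$$
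where $\xi$ is standard Gaussian in $H$. To a path $(X_\theta)_{\theta\le1}$ in $H$ we attach
$$b_\theta=\nabla\log f_\theta(X_\theta),\qquad\Gamma=\int_0^1b_\theta b_\theta^\top\,d\theta.\tag{3}$$
The drift $b_\theta$ steers a Brownian motion towards the query set, and $\Gamma$ records the directions in which it pushes.

At an alarm, the algorithm draws $\lceil20\ell\rceil$ independent lifts of $z$, reweighted by $\mathbf 1_A+1/T$ through rejection sampling. It joins the origin to the $H$-component of each by a Brownian bridge, and computes a Monte Carlo estimate $\widehat\Gamma$ of (3) as in Lemma 7. Among the matrices $O^\top\widehat\Gamma O$ it takes the one of largest trace and returns a top unit eigenvector, aborting if the matrix is zero. This vector lies in $V^\perp$, and computing it uses no labels.

> **Algorithm 2: Emulation by localization.**
>
> **Input:** Sampler, resolution $q$, confidence level $\delta$, cap $m$.
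>
> **Initialization:** $V=\emptyset$ and $J=\lceil(3/\delta)\log(3(m+1)/\delta)\rceil$.
>
> 1. Run $J$ independent trials with frame $V$. At the first alarm, append the returned direction to $V$ and repeat this step. Abort if $V$ would exceed $m$ vectors.
> 2. Once $J$ trials pass without alarm, run one more. Return its matrix $O$ and its transcript, or abort if it raises an alarm.

The following is our main result. All proofs are in the appendix.

**Theorem 1.** *Let $h$ be any target on $\mathbb R^d$ with $r$ features. Consider any selective sampler in dimension $D$, where*
$$D\ge Cr\ell^3\omega d\quad\text{for some }\omega\ge2.$$
*Put $m_0=23r\ell/\log\omega$, and run Algorithm 2 with an integer $m\in[m_0,D]$.*

1. *The expected number of box requests is $O\bigl((m/\delta)\log(m/\delta)\,N\bigr)$. Apart from serving them, the expected running time is polynomial in $q,D,T,1/\delta$ and the running time of the sampler.*
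2. *Let $V$ be the final frame and $O$ the matrix of the last trial, drawn independently of $V$. The algorithm can be coupled with a true run of the sampler on the target $h_V(O^\top\cdot)$ so that, with probability at least $1-\delta$, it returns the transcript of that run and $\dim V\le m_0$.*

The main case is $T=\mathrm{poly}(d)$ and $D=\lceil d^{1+\varepsilon}\rceil$ for a small constant $\varepsilon$. For $q\le\mathrm{poly}(d)$, fixed $\delta$ and $r\le\mathrm{polylog}(d)$, we may take $\omega=d^{\varepsilon/2}$. Then $m_0=O(r/\varepsilon)$, whatever the link or the query rule.

If $\Delta_q(g)\le\delta/T$, runs on $h_V$ and on $h$ can be coupled to agree with probability $1-\delta$. By (1), a polynomial $q$ achieves this for links of polynomial size. This gives a normal form for selective sampling.

**Corollary 1.** *Fix $r,\varepsilon,\delta$, and let $g$ have size $\mathrm{poly}(d)$. Every polynomial-time sampler in dimension $\lceil d^{1+\varepsilon}\rceil$ with $N$ labels can be emulated on the link $g$, up to total variation distance $2\delta$, by a sampler in dimension $d$. The new sampler uses $O(N)$ labels and polynomial time in expectation. All its query sets are boxes in one growing frame of $O(r/\varepsilon)$ directions.*

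Thus gradient embeddings, committees and diversity scores achieve nothing in this model that boxes in a few learned directions cannot.

## 4 Passive Learning

Fine boxes are needed only if the sampler relies on fine details of the target. Let $\mathcal G$ be a family of links on $\mathbb R^r$. We call a sampler *$\eta$-tolerant for $\mathcal G$ with average regret $e$* if the following holds. For every $g\in\mathcal G$, every $W$, and labels drawn from any fixed target within $\eta$ of $g(W\cdot)$, we have $\mathbb ER_T\le eT$. Regret is charged against $g(W\cdot)$; charging it against the corrupted target would change $e$ by at most $2\eta$. The corruption is fixed before the run, as in agnostic learning.

**Theorem 2.** *Let a sampler in dimension $D$ with $N$ labels be $\eta$-tolerant for $\mathcal G$ with average regret $e$. Choose $q$ with $\Delta_q(g)\le\eta$ for all $g\in\mathcal G$. Let $d,\omega,m_0$ be as in Theorem 1, and set $m=\lceil m_0\rceil$. Then there is a passive learner in dimension $d$ with expected excess risk at most $e+\delta$ on every target with link in $\mathcal G$. In expectation it uses*
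$$O\bigl(q^m\,(m/\delta)\log(m/\delta)\,N\bigr)$$
*examples, and time polynomial in $q^m,D,T,1/\delta$ and the running time of the sampler.*

Consider the main case with $\varepsilon$ and $\delta$ fixed.

- For a fixed link and fixed $\eta$, the passive learner uses $O(N)$ examples, even if the stream is polynomially longer than $N$.
- If the size of the links and $1/\eta$ are polynomial in $r$, it uses $2^{O(r\log r)}N$ examples.
- If they are polylogarithmic in $d$ and $r=o(\log d/\log\log d)$, it uses $d^{o(1)}N$ examples.

The passive learner inherits tolerance to corruptions with boundedly many features, which yields an exact equivalence. Say that the exponent $\kappa$ is *achievable* for $(g,e)$ if, for each $e'>e$, there are $\eta>0$ and a polynomial-time learner with $O(D^\kappa)$ labels that satisfies the following. For every fixed $r'$ and all large $D$, its average regret on $g(W\cdot)$ is at most $e'$ whenever the labels come from a target with at most $r'$ features that is within $\eta$ of $g(W\cdot)$. For passive learners, read expected excess risk in place of average regret.

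**Corollary 2.** *For every measurable link $g$ and every $e\ge0$, the infimum of the achievable exponents is the same for selective samplers and for passive learners.*

The corollary holds whatever the true value of this exponent may be. To show that its hypotheses matter, we use two conjectures on passive learning. Fix $k\ge3$. Each conjecture says that, for every $\varepsilon>0$, no polynomial-time test can tell $n^{k/2-\varepsilon}$ of the following samples from samples with uniformly random labels, with constant advantage.

- **Conjecture X** (noisy $k$-XOR; see [2, 5, 16]). A secret $\sigma\in\{\pm1\}^{k\times n}$ is uniform. A sample is a uniform $(i_1,\dots,i_k)\in[n]^k$ with a label of mean $\frac23\prod_j\sigma_{j,i_j}$.
- **Conjecture S** (single-index models; supported by the low-degree bound in [9]). Let $G:\mathbb R\to[-1,1]$ be nonzero, Lipschitz, and orthogonal in $L^2(\gamma_1)$ to all polynomials of degree less than $k$. A secret unit vector $w$ is uniform. A sample is $x\sim\gamma_n$ with a label of mean $G(\langle w,x\rangle)$.

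Such a $G$ exists among linear combinations of $k+1$ disjoint hat functions, so it can be a ReLU network of constant size.

**Theorem 3.** *Fix $k\ge3$. In each case below, a polynomial-time sampler has regret $o(T)$ with $D\,\mathrm{polylog}(D)$ labels. Under the stated conjecture, there is $c>0$ such that no polynomial-time passive learner reaches expected excess risk $c$ with $D^{k/2-\varepsilon}$ examples, for any $\varepsilon>0$.*

*(a) (Conjecture X.) A family of links of size $2r$ with $r=k\log_2D+O(k)$ features. The sampler is $r^{-10}$-tolerant.*

*(b) (Conjecture S.) A link with two features that depends on $D$ and satisfies $\Delta_q=O(q^{-1/3})$ uniformly in $D$. Here the sampler is run on uncorrupted labels.*

In (a), selective sampling saves a factor $2^{(1/2-1/k-o(1))r}$, while Theorem 2 allows at most $2^{O(r\log r)}$. So the number of features at which tolerant samplers begin to save a power of the dimension lies between $\log D/\log\log D$ and $\log D$, up to constants. Part (b) shows that tolerance cannot be removed from Theorem 2.

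The proof of (b) also gives a concrete use of Theorem 2. Let the label have mean $\lambda\,\mathrm{sign}(u_1)+G(u_2)/2$, where $u=Wx$ and $\lambda=\sup|G|/4$. One feature is found with about $D$ labels. Under Conjecture S, every efficient sampler with constant tolerance still needs $D^{k/2-o(1)}$ labels to reach small average regret, however it uses that feature.

## 5 Conclusions and Open Directions

On Gaussian inputs, efficient selective sampling amounts to localization in a few learned directions. For noise-tolerant learners its value depends on the accuracy and on the number of features, and it leaves the exponent of the dimension unchanged. Three questions remain.

1. We do not cover pool-based learners, whose choices may depend on the whole pool. Emulating a pool by a stream can be expensive [23].
2. We do not know whether Corollary 2 holds for a fixed link without tolerance. The link in Theorem 3(b) varies with $D$.
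3. The proof uses rotation invariance. It would be useful to know which other input distributions admit a similar normal form.

## A Appendix

Sections A.1 and A.2 prove the reductions, and Section A.3 proves the separations. Section A.4 contains technical lemmas that do not depend on the other sections. Throughout, $L=10\ell$.

### A.1 Proofs for Section 3

Fix a frame $V$. An *augmented run* is a true run of the sampler in which, at each query, we also draw $K_0$ and $K$ as in Algorithm 1. We stop at the first query with $K>\Lambda$ and compute a direction as the algorithm does.

**Lemma 1.** *Given $O$, a trial has the same law as an augmented run on the target $h_V(O^\top\cdot)$. It makes at most $34(N+1)$ box requests in expectation.*

*Proof.* Skipped points and alarms are generated in the same way in both processes. It remains to compare queries that raise no alarm.

Condition on the past, on $s$ and on $K_0$, which we may imagine drawn in every round. Let $\mu$ be $\gamma_D$ conditioned on $s$, and let $\psi(x)=\mathbb P(K\le\Lambda\mid x)$. In the augmented run, a query point that raises no alarm has the sub-probability law $\mathbf 1_A\psi\,\mu$. Call its mass $w$. The trial enters Step 4 with the same probability $w$.

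In one pass of Step 4, put $z^*=s+P_{V^\perp}z'$. This point is Gaussian conditioned on $s$, and $\mathbb P(y=1\mid z^*)=h_V(z^*)$. Its lifts $x^1,\dots,x^M$ each have law $\mu$, and they are independent of $y$ given $z^*$. The pass outputs $x^i$ with probability $\mathbf 1_A(x^i)\mathbf 1\{K'\le\Lambda\}/\Lambda$.

Given $x^i\in A$, the count $K'$ has the law of $K$ given $x=x^i$. So the output of one pass has the sub-probability law $(M/\Lambda)\mathbf 1_A\psi\,\mu$, with a correctly distributed label. After normalization this is the required law.

If $w>0$, the expected number of passes in the round is $w\cdot\Lambda/(Mw)=\Lambda/M$. If $w=0$ there are none. Averaging over $s$ and $K_0$ gives at most $34(\gamma_D(A_t)+1/T)$. Finally, $\mathbb E\sum_t\gamma_D(A_t)\le N$ in a true run. ∎

Let $\tau=e^{-L}/(2qd)$. Let $F\subseteq V^\perp$ be spanned by the right singular vectors of $UP_{V^\perp}$ whose singular values exceed $\tau$. Then $\dim F\le r$. The next lemma shows that $F$ contains all the missing features that matter, with no regularity assumption on the link.

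**Lemma 2.** *There is a target $h^\circ$ that depends only on $P_{V\oplus F}z$ and is within $e^{-L}$ of $h_V$.*

*Proof.* Let $e_i\in V^\perp$ and $l_i\in\mathbb R^r$ be right and left singular vectors with singular value $s_i\in(0,\tau]$. Then $Ue_i=s_il_i$ and $UP_VU^\top l_i=(1-s_i^2)l_i$. Hence the vector
$$\tilde e_i=\frac{s_i}{1-s_i^2}P_VU^\top l_i\in V$$
satisfies $U\tilde e_i=Ue_i$ and $\|\tilde e_i\|\le2\tau$.

Put $\nu(z)=\sum_i\langle e_i,z\rangle\tilde e_i$, summing over these $i$. Let $s'$ be Gaussian in $V$, conditioned on the box of $z$. Then
$$h_V(z)=\mathbb E_{s'}\,h\bigl(s'+\nu(z)+P_Fz\bigr).$$
Define $h^\circ$ by deleting $\nu(z)$ from this formula.

The coordinates of $s'$ in the frame are independent, with unimodal densities bounded by $q$. A shift by $\nu$ therefore moves the law of $s'$ by at most $q\sqrt d\,\|\nu\|$ in total variation. Since $\mathbb E\|\nu(z)\|\le2\tau\sqrt r$, we get $\mathbb E|h_V-h^\circ|\le2qd\tau=e^{-L}$. ∎

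**Lemma 3.** *Except with probability $CTLe^{-L}$, a trial either raises no alarm or returns a unit vector $v\in V^\perp$ with $\|P_{F^\perp}v\|^2\le1/(2\omega)$.*

*Proof.* By Lemmas 1 and 2, at a cost $Te^{-L}$ in probability we may consider an augmented run on $h^\circ(O^\top\cdot)$. We let this run continue after alarms and bound the probability of a bad alarm in a fixed round $t$.

The sampler's history depends on $O$ only through its restriction to $V\oplus F$. Given that restriction and the history, the restriction of $O$ to $(V\oplus F)^\perp$ is a uniformly random isometry into a space of dimension at least $D/2$.

*Change of measure.* Let $Q$ be the law obtained by reweighting with $f(P_Hx_t)$, where $f$ is given by (2). This weight has mean one given $O$, the history and $s$. Since $\mathbf 1_A(x_t)\le2f(P_Hx_t)$, any event that requires $x_t\in A$ has probability at most twice its $Q$-probability.

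We may imagine the counts and the bridges to be drawn whether or not $x_t\in A$. Under $Q$ and given $z$, the point $x_t$ is a lift reweighted by $\mathbf 1_A+1/T$. So, given $O$, the history and $s$, each bridge has the law of Brownian motion in $H$ reweighted by $f(X_1)$. This law does not involve the restriction of $O$ to $(V\oplus F)^\perp$. Each bridge, taken alone, is therefore conditionally independent of that restriction.

*Little energy lies outside $F$.* Let $\Gamma_i$ be the matrix (3) of the $i$-th bridge, and let $\Sigma_i=O^\top\widehat\Gamma_iO$. Both $O^\top\Gamma_iO$ and $\Sigma_i$ vanish on $V$. By Lemmas 5(i), 6 and 7, outside $Q$-probability $CLe^{-L}$ the following hold for all $i$:
$$\operatorname{tr}\Gamma_i\le12L,\qquad\operatorname{tr}(P_{F^\perp}O^\top\Gamma_iO)\le\frac{8(d+L)}D\operatorname{tr}\Gamma_i,\qquad\|\widehat\Gamma_i-\Gamma_i\|_{\rm tr}\le e^{-L}.$$
By the assumption on $D$, it follows that
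$$\operatorname{tr}(P_{F^\perp}\Sigma_i)\le\frac{97L(d+L)}D\le\frac1{36rL\omega}.\tag{4}$$

*An alarm implies a large density.* Let $p_1(z)$ be the probability that a lift of $z$ lies in $A$. Put $\bar p=p_0+1/T$ and $\bar f(z)=(p_1(z)+1/T)/\bar p$.

We have $K_0+M/T\ge M\bar p/2$ except with probability $e^{-M/(8T)}$. This is trivial if $p_0\le1/T$, and is a Chernoff bound otherwise. If $\bar f(z)\le8$, another Chernoff bound gives $K\le1+16M\bar p\le17M\bar p$ except with probability $e^{-M/T}$. These two inequalities imply $K\le\Lambda$. So an alarm with $\bar f(z)\le8$ has $Q$-probability at most $2e^{-L}$.

*A large density implies a large energy.* Condition on $O$, the history and $s$, and let $E=O(V^\perp)\subseteq H$. We identify $z$ with $P_EX_1$, whose density under $Q$ with respect to the Gaussian measure $\gamma_E$ is $\bar f$. Call a path *quiet* if $\operatorname{tr}(P_E\Gamma)\le1/(8L)$, and put
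$$Z=\{z:\ \bar f(z)>8,\ Q(\text{quiet}\mid z)>1/2\}.$$
By Lemma 5(ii),
$$\tfrac12Q(Z)\le2\gamma_E(Z)+e^{-L}\le\tfrac14Q(Z)+e^{-L},$$
so $Q(Z)\le4e^{-L}$. The bridges are independent given $z$. If $\bar f(z)>8$ and $z\notin Z$, they are all quiet with probability at most $2^{-2L}\le e^{-L}$.

*Conclusion.* Outside these events, the matrix $\Sigma$ selected at an alarm has trace at least $1/(8L)-e^{-L}\ge1/(9L)$. By (4), $\operatorname{tr}(P_F\Sigma)\ge1/(18L)$. Its top eigenvalue $\lambda_1$ is thus at least $1/(18rL)$. Since $\Sigma\succeq\lambda_1vv^\top$, inequality (4) gives $\|P_{F^\perp}v\|^2\le1/(2\omega)$. A union bound over $t$ completes the proof. ∎

A new direction need not be close to a row of $U$. It may instead correct the error in an earlier direction. The following potential counts both kinds of progress.

**Lemma 4.** *Starting from the empty frame, at most $m_0$ directions with the property in Lemma 3 can be appended in succession.*

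*Proof.* Put $\zeta=1/(2\omega)$, $\rho=\zeta\tau^2$ and
$$\Phi(V)=\det\bigl(UP_{V^\perp}U^\top+\rho I_r\bigr).$$
Appending $v$ subtracts $(Uv)(Uv)^\top$ from this matrix. Let $s_i$ and $e_i$ be the singular values and right singular vectors of $UP_{V^\perp}$. The matrix determinant lemma gives
$$\frac{\Phi(V\cup\{v\})}{\Phi(V)}=1-\sum_i\langle v,e_i\rangle^2\frac{s_i^2}{s_i^2+\rho}\le1-\frac{1-\zeta}{1+\zeta}\le\frac1\omega.$$
We always have $\rho^r\le\Phi\le2^r$. So there are at most $r\log(2/\rho)/\log\omega$ steps, and $\log(2/\rho)=\log(4\omega)+2\log(1/\tau)\le23\ell$. ∎

**Proof of Theorem 1.** There are at most $(m+1)J+1$ trials. Part 1 follows from Lemmas 1 and 7.

For Part 2, couple the last trial with a true run by Lemma 1. If the algorithm aborts earlier, draw $O$ and the true run afresh. There are three ways to fail.

First, some alarm may violate Lemma 3. This has probability at most $C(D\ell/\delta)TLe^{-L}\le Ce^{-7\ell}\le\delta/3$. Otherwise Lemma 4 gives $\dim V\le m_0$, and the cap is never exceeded.

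Second, a frame whose alarm probability exceeds $\delta/3$ may pass $J$ trials. This has probability at most $(m+1)(1-\delta/3)^J\le\delta/3$.

Third, the last trial may raise an alarm although its alarm probability is at most $\delta/3$. ∎

**Proof of Corollary 1.** By (1), choose $q=\mathrm{poly}(d)$ with $\Delta_q(g)\le\delta/T$, and take $\omega=d^{\varepsilon/2}$ and $m=\lceil m_0\rceil=O(r/\varepsilon)$. Serve each request by querying the next stream point in the box. This takes one label and at most $q^m=\mathrm{poly}(d)$ rounds on average. Replacing $h_V$ by $h$ in the true run costs at most $T\Delta_q(g)\le\delta$ in total variation. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 2.** Run Algorithm 2, serving each request by drawing examples until one falls in the box. This takes at most $q^m$ examples on average. Pick $t\in[T]$ uniformly, and classify $z$ by applying $a_t$ from the returned transcript to a lift of $z$. After an abort, output any classifier.

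A lift $x$ of a Gaussian $z$ is Gaussian, and $Uz=Wx$ for $W=UO^\top$. So our classifier has the excess risk of $a_t$ on $g(W\cdot)$. The target $h_V(O^\top\cdot)$ is within $\eta$ of $g(W\cdot)$, and it is fixed before the last trial begins. Tolerance therefore bounds the expected excess risk in the coupled true run by $e$. Failure of the coupling adds at most $\delta$. ∎

**Proof of Corollary 2.** A passive learner with $N$ examples gives a sampler that queries the first $N$ of $\lceil N/\delta\rceil$ rounds. This adds at most $\delta$ to the average regret.

Conversely, take a sampler with exponent $\kappa$, accuracy $e'$ and tolerance $\eta$. By Lemma 8, fix $q$ with $\Delta_q(g)\le\eta/2$. Use the learner above with $D=\lceil d^{1+\varepsilon}\rceil$ and cap $m=\lceil\log\log d\rceil$.

Let $h$ have at most $r'$ features and be within $\eta/2$ of $g(U\cdot)$. For large $d$, Theorem 1 applies to $h$ with $\omega=d^{\varepsilon/2}$ and $m_0=O(r'/\varepsilon)\le m$. The map $h\mapsto h_V$ is an $L^1$ contraction, so $h_V$ is within $\eta$ of $g(U\cdot)$. When $\dim V\le m_0$, it has at most $r'+m_0=O(1)$ features, and the sampler's guarantee applies.

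The expected number of examples is $d^{(1+\varepsilon)\kappa+o(1)}$. Stop the learner if its examples or its time exceed $1/\delta$ times their bounds in expectation. Its excess risk is then at most $e'+3\delta$.

Finally, the learner uses an example only to test membership in a box and to form lifts, which the sampler rounds. Reading examples to polynomially many binary places therefore changes the outcome with probability $o(1)$. Since $\varepsilon,\delta>0$ and $e'>e$ are arbitrary, the two infima agree. ∎

### A.3 The separations

**Proof of Theorem 3(a).** Let $n\in(D/2,D]$ be a power of two and put $r=k\log_2n+3$. Split $u\in\mathbb R^r$ into $k$ blocks of length $\log_2n$ and three further coordinates. The signs in block $j$ encode an index $i_j(u)\in[n]$. Let $\pi(u)$ be the product of the signs of the last three coordinates. For $\sigma\in\{\pm1\}^{k\times n}$, write $\sigma[i]=\prod_j\sigma_{j,i_j}$ and define
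$$2g_\sigma(u)-1=\tfrac12\pi(u)\,\sigma[i(u)]+\tfrac14\Psi(u),\qquad\Psi(u)=r^{-2}\sum_{j=1}^rj\,\mathbf 1\{u_j>1\}.$$
This link has size $2r$. Its Bayes classifier is $\pi(u)\sigma[i(u)]$, and $|2g_\sigma-1|\ge1/4$.

*Finding the features.* Let $w_j$ be the rows of $W$, let $\varphi$ be the Gaussian density, and let $\eta=r^{-10}$. Because of the factor $\pi$, the first term of the link is orthogonal to all polynomials of degree at most two. With $c_r=\varphi(1)/(4r^2)$, uncorrupted labels therefore satisfy
$$\mathbb E[yx]=c_r\sum_jj\,w_j,\qquad\mathbb E[y(xx^\top-I)]=c_r\sum_jj\,w_jw_j^\top.$$
By Cauchy–Schwarz, corruption changes these by $O(\sqrt\eta)$ in Euclidean and operator norm respectively. Their empirical versions from $D/\eta$ labels have error $O(\sqrt\eta)$ with probability $1-o(1)$, by Bernstein's inequality and a net argument.

The eigenvalue gaps are $c_r$. By the Davis–Kahan theorem, the top $r$ empirical eigenvectors are within $O(r^{-3})$ of $\pm w_j$, in the right order. Their inner products with the empirical mean of $yx$ fix the signs. We obtain $\widehat W$ with orthonormal rows. A union bound over the $2r$ hyperplanes shows that the corrupted target is within $O(r^{-2})$ of $g_\sigma(\widehat W\cdot)$.

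*Finding the secret.* From now on let $u=\widehat Wx$. Under $g_\sigma(\widehat W\cdot)$ we have $\mathbb E[y\pi(u)\mid i(u)=i]=\sigma[i]/2$. By Markov's inequality, the actual conditional mean is within $1/4$ of this value for all but an $O(r^{-2})$ fraction of the tuples $i$.

Draw $i^*\in[n]^k$ uniformly. For each of the at most $kn$ tuples that differ from $i^*$ in at most one place, query $\lceil\log^2D\rceil$ points with that tuple and take the majority of $y\pi(u)$. Let $i^{(j)}$ be $i^*$ with its $j$-th entry replaced by $i_j$. Then
$$\sigma[i]=\sigma[i^*]^{k-1}\prod_{j=1}^k\sigma[i^{(j)}],$$
and the sampler predicts with this identity. For uniform $i$, each of the $k+1$ tuples on the right is uniform. So the expected excess risk is $o(1)$.

The sampler uses $O(D\log^{10}D)$ labels. Each tuple has mass $n^{-k}$, so the queries end within $D^{k+2}$ rounds with probability $1-o(1)$. Take $T=D^{k+3}$.

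*Passive hardness.* Given an XOR sample $(i,y_0)$, draw a Gaussian $x$ conditioned on $i(u)=i$, where $u$ consists of its first $r$ coordinates. With probability $3/4$ give it the label $y_0\pi(u)$. Otherwise give it a label of mean $\Psi(u)$. In the planted case this is exactly an example for $g_\sigma$.

Suppose a learner has expected excess risk at most $1/100$. With probability at least $4/5$, its classifier $a$ disagrees with the Bayes classifier on mass at most $1/5$. Then $a(x)\pi(u)$ has correlation at least $2/5$ with $y_0$ on fresh samples. For random labels the correlation is zero. A learner with $D^{k/2-\varepsilon}$ examples would thus contradict Conjecture X. The same argument works in every dimension between $r$ and $D$. ∎

**Proof of Theorem 3(b).** Take $G$ as in Conjecture S, $\lambda=\sup|G|/4$ and $R=\sqrt{2k\log D}$. Define
$$2g(u)-1=\lambda\,\mathrm{sign}(u_1)+\tfrac12G(u_2)+\lambda\,\mathrm{sign}(u_2)\mathbf 1\{u_1>R\}.$$
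The last term is supported on mass at most $D^{-k}$. The bound on $\Delta_q$ follows by applying the proof of Lemma 8 to each term.

*The sampler.* We have $\mathbb E[yx]=\lambda\sqrt{2/\pi}\,w_1+O(D^{-k/2})$. With probability $1-o(1)$, the normalized mean of $yx$ over $D\log^4D$ labels is a unit vector $v_1$ within $1/\log D$ of $w_1$.

Next query $D\log D$ points with $\langle v_1,x\rangle\in[2R,2R+1]$. This slab has mass $D^{-O(k)}$. Write $\xi=P_{v_1^\perp}x$. In the slab, $u_1>R$ with probability $1-o(1)$, and $u_2=\langle w_2,\xi\rangle+o(1)$. Since $G$ is orthogonal to linear functions, the conditional mean of $y\xi$ is $\lambda\sqrt{2/\pi}\,w_2+o(1)$. Its normalized empirical version $v_2$ therefore tends to $w_2$ in probability.

The sign of $\lambda\,\mathrm{sign}\langle v_1,x\rangle+G(\langle v_2,x\rangle)/2$ then has expected excess risk $o(1)$. A large enough polynomial $T$ gives regret $o(T)$.

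*Passive hardness.* Given a sample $(x,y_0)$ from Conjecture S in dimension $D-1$, append a Gaussian coordinate $u_1$ and draw a label of mean $\lambda\,\mathrm{sign}(u_1)+y_0/2$. In the planted case this is an example for $g$ without its last term. Up to $D^{k/2}$ such examples are within $o(1)$ in total variation of examples for $g$.

The Bayes classifier of the planted problem has correlation $\mathbb E\max(\lambda,|G|/2)$ with the label, which exceeds $\lambda$ by a positive constant. When $y_0$ is random, no classifier has correlation above $\lambda$. A learner with small enough constant excess risk thus yields a test, by validation on fresh examples. ∎

### A.4 Ancillary technical lemmas

**Lemma 5.** *Let $f:H\to[1/(T+1),T+1]$ have Gaussian mean one. Let $Q$ be the law of Brownian motion $X$ in $H$ reweighted by $f(X_1)$, and define $\Gamma$ by (3). For $L\ge\max(1,\log(T+1))$:*

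*(i) $Q(\operatorname{tr}\Gamma>12L)\le e^{-L}$.*

*(ii) For every subspace $E\subseteq H$ and every measurable $Z\subseteq E$,*
$$Q\bigl(P_EX_1\in Z,\ \operatorname{tr}(P_E\Gamma)\le1/(8L)\bigr)\le2\gamma_E(Z)+e^{-L}.$$

*Proof.* The density process $f_\theta(X_\theta)$ is a martingale bounded away from zero and infinity, and $df_\theta(X_\theta)=f_\theta(X_\theta)\langle b_\theta,dX_\theta\rangle$. By Girsanov's theorem, $\widetilde X_\theta=X_\theta-\int_0^\theta b$ is a Brownian motion under $Q$. Itô's formula gives
$$\log f(X_1)=\int_0^1\langle b,d\widetilde X\rangle+\tfrac12\operatorname{tr}\Gamma.$$

(i) The exponential supermartingale with integrand $-b/2$ gives
$$1\ge\mathbb E_Q\exp\Bigl(-\tfrac12\int\langle b,d\widetilde X\rangle-\tfrac18\operatorname{tr}\Gamma\Bigr)=\mathbb E_Q\bigl[f(X_1)^{-1/2}e^{\operatorname{tr}\Gamma/8}\bigr].$$
Hence $\mathbb E_Qe^{\operatorname{tr}\Gamma/8}\le e^{L/2}$. Apply Markov's inequality.

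(ii) Let $\beta_\theta$ equal $P_Eb_\theta$ until $\int\|P_Eb\|^2$ reaches $1/(8L)$, and zero afterwards. Put $Y=P_E\widetilde X_1+\int_0^1\beta$. On the event in (ii), $Y=P_EX_1$.

By Girsanov's theorem, $Y$ has law $\gamma_E$ under the measure $Q'$ defined by
$$\frac{dQ}{dQ'}=\exp\Bigl(\int\langle\beta,d\widetilde X\rangle+\tfrac12\int\|\beta\|^2\Bigr).$$
The stochastic integral has quadratic variation at most $1/(8L)$. It therefore exceeds $1/2$ with $Q$-probability at most $e^{-L}$. Otherwise $dQ/dQ'\le e^{1/2+1/16}<2$. ∎

**Lemma 6.** *Let $O'\in\mathbb R^{n\times j}$ be a uniformly random isometry and let $\Gamma\succeq0$ be fixed. Except with probability $e^{-L}$,*
$$\operatorname{tr}(O'^\top\Gamma O')\le\frac{4(j+L)}n\operatorname{tr}\Gamma.$$

*Proof.* For a unit vector $w$, the product of $\|O'^\top w\|^2$ and an independent $\chi^2_n$ variable has law $\chi^2_j$. Jensen's inequality gives $\mathbb E\exp(n\|O'^\top w\|^2/4)\le2^{j/2}$. By the spectral decomposition and convexity, the same bound holds with $\operatorname{tr}(O'^\top\Gamma O')/\operatorname{tr}\Gamma$ in place of $\|O'^\top w\|^2$. Apply Markov's inequality. ∎

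**Lemma 7.** *Fix $O$, $V$ and a query set $A$. Let $s$ be Gaussian in $V$. Given $s$, let $X$ have the law $Q$ of Lemma 5 for the function (2). From $s$ and $X_1$, by sampling the bridge at finitely many times, one can compute $\widehat\Gamma\succeq0$ supported on $H$ such that $\|\widehat\Gamma-\Gamma\|_{\rm tr}\le e^{-L}$ except with probability $e^{-L}$. This takes $\mathrm{poly}(e^L,B)$ operations and evaluations of $\mathbf 1_A$.*

*Proof.* We first discard the times after $\theta_0=1-\varsigma^2$. Under the unweighted measure, let $x=Os+X_1$, and let $x'$ be obtained by continuing the path independently after time $\theta_0$. The bounds on $f$ and Itô's isometry give
$$\mathbb E_Q\int_{\theta_0}^1\|b\|^2\le(T+1)\,\mathbb E\bigl(f(X_1)-f_{\theta_0}(X_{\theta_0})\bigr)^2\le(T+1)^3\,\mathbb P\bigl(\mathbf 1_A(x)\ne\mathbf 1_A(x')\bigr).$$
Here $x\sim\gamma_D$, and each coordinate of $x-x'$ has variance at most $2\varsigma^2$. The indicators differ only if some coordinate is rounded differently. For any $\alpha>0$, this has probability at most $D(C2^B\alpha+2\varsigma^2/\alpha^2)$. The best $\alpha$ gives $CD(2^B\varsigma)^{2/3}$. With $\varsigma=2^{-B}e^{-CL}$, the discarded part of $\Gamma$ has expected trace at most $e^{-2L}/2$.

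Let $I_0=\log\varsigma^{-2}=O(B+L)$. The remaining integral equals $I_0\,\mathbb E_\theta[(1-\theta)b_\theta b_\theta^\top]$, where $\theta$ has density $1/(I_0(1-\theta))$ on $[0,\theta_0]$. With $\chi(\xi)=\mathbf 1_A(Os+X_\theta+\sqrt{1-\theta}\,\xi)$, Gaussian integration by parts gives
$$\sqrt{1-\theta}\;b_\theta=\frac{\mathbb E[\xi\chi(\xi)]}{\mathbb E\chi(\xi)+1/T}.$$
Draw $n$ times $\theta$. At each, replace both expectations by averages over $n$ draws of $\xi$. Let $\widehat\Gamma$ be $I_0$ times the average of the resulting outer products.

All denominators are at least $1/T$, and the numerators have fourth moments polynomial in $D$. So, for every path, the expected trace-norm error is at most $I_0\,\mathrm{poly}(D,T)/\sqrt n$. Choose $n$ to make this at most $e^{-2L}/2$, and apply Markov's inequality. ∎

**Lemma 8.** *For every link $g$, $\Delta_q(g)\to0$ as $q\to\infty$. If $g$ has size $S$, then (1) holds.*

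*Proof.* The Gaussian density at any point is at least a constant times the smaller tail mass at that point. So the $j$-th bounded interval from the nearer end of the line has length at most $C/j$. On each of the two unbounded intervals, the conditional variance is at most one. The average conditional variance is therefore at most $C/q$.

Let $z'$ be as in the definition of $h_V$. Both $z$ and $z'$ are standard Gaussian, and the coordinates of $z-z'$ in the frame are independent and symmetric. Hence $\mathbb E\langle w,z-z'\rangle^2\le C/q$ for every unit vector $w$. Moreover,
$$\mathbb E|h_V-h|\le\mathbb E|g(Uz)-g(Uz')|.$$

For an $S$-Lipschitz link, the right side is at most $CS\sqrt{r/q}$. A fixed hyperplane separates $Uz$ from $Uz'$ with probability at most $\alpha+C/(q\alpha^2)$ for every $\alpha>0$, hence at most $Cq^{-1/3}$. A union bound proves (1) in the polyhedral case.

For a general link, choose a Lipschitz $g'$ with $\|g-g'\|_{L^1(\gamma_r)}\le\alpha$. Then $\limsup_q\Delta_q(g)\le2\alpha$, and $\alpha$ is arbitrary. ∎
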